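# Extension of the Conjugacy between M-convexity and L-convexity to Arbitrary Finite Sets of Directions

Claude

*Autonomous unpublished manuscript*

Murota and Shioura proved that M-convex and L-convex functions in real variables are conjugate to each other. Their theorem concerns the exchange directions $\chi_u-\chi_v$, which form a root system of type A. We extend it to every finite, centrally symmetric set $\Phi$ of nonzero vectors: a closed proper convex function satisfies a simultaneous exchange axiom, with nonnegative combinations of members of $\Phi$ as steps, if and only if its conjugate satisfies a parallelogram inequality for $\Phi$-conformal vectors. The local characterizations of polyhedral M/L-convex functions extend as well. For every irreducible finite root system, crystallographic or not, a form of the axiom needs only one or two orbits of test vectors. In type A we recover the original theorem and double the step length that Murota and Shioura guarantee for an exchange, which is best possible. We also show that exchange along a single direction fails in type B of rank at least seven, and for conjugates of submodular convex functions of four variables. The latter result settles a question recorded by Galichon, Hsieh and Sylvestre.

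*Key Words:* discrete convex analysis, conjugacy, exchange axiom, root system, hyperplane arrangement, submodular function

## 1. INTRODUCTION

A matroid can be described by the exchange property of its bases or by the submodularity of its rank function. Discrete convex analysis [14] explains the equivalence of these descriptions as a case of the Legendre–Fenchel transformation

$$f^\bullet(p)=\sup_x\{\langle p,x\rangle-f(x)\}.$$

Murota and Shioura [17] carried this explanation over to real variables. Let $V$ be a nonempty finite set. Write $\chi_u$ for a unit vector of $\mathbf R^V$, and $\mathrm{supp}^\pm(x)$ for the positive and negative supports of $x$. M-convexity of a convex function $f$ and L-convexity of a convex function $g$ are defined by the following axioms.

**(M-EXC)** $\forall x,y\in\mathrm{dom}\,f$, $\forall u\in\mathrm{supp}^+(x-y)$, $\exists v\in\mathrm{supp}^-(x-y)$, $\exists t_0>0$ such that
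$$f(x)+f(y)\ge f(x-t(\chi_u-\chi_v))+f(y+t(\chi_u-\chi_v))\qquad(0\le t\le t_0).$$

**(LF1)** $g(p)+g(q)\ge g(p\wedge q)+g(p\vee q)$ for all $p,q$.

**(LF2)** $\exists r\in\mathbf R$ such that $g(p+\lambda\mathbf 1)=g(p)+\lambda r$ for all $p$ and all $\lambda\in\mathbf R$.

The main result of [17], Theorem 5.1, says that polyhedral M-convex and L-convex functions correspond bijectively under conjugation. The same authors later proved this for all closed proper convex functions [18].

The theorem has since been developed in two ways. The first keeps the coordinatewise order and drops (LF2). Chen and Li [6] studied this setting by means of exchanges along $\chi_u-\beta\chi_v$. Galichon, Hsieh and Sylvestre [9] characterized the conjugates of submodular closed proper convex functions by an exchange of several coordinates. Léger and Sylvestre [12] extended that characterization to Banach lattices.

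The second development, which this paper continues, changes the set of directions. Polyhedra and valuations with prescribed edge directions were studied by Danilov and Koshevoy [7] and by Baldwin and Klemperer [2]; for root systems see [1, 3]. Fujishige [8] obtained a conjugacy based on bisubmodular polyhedra. The closest work is that of Iwamasa [11]. For classical root systems, he defines locally polyhedral M/L-convex functions by the shape of their sets of minimizers. He proves a discrete conjugacy theorem, which he notes is also valid in the exceptional types, and characterizes the discrete classes by midpoint convexity and by a tangent-cone property.

Two features of the type A theorem are difficult to retain in these extensions. One is the simultaneous exchange axiom, whose usual form fails for Coxeter matroids (see [5, 11]). The other is the treatment of general convex functions. A condition on sets of minimizers says nothing about a strictly convex function, since those sets contain at most one point.

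Our aim is a conjugacy theorem that has both features and allows any finite set of directions. Let $E$ be a finite-dimensional Euclidean space. A *direction set* is a finite set $\Phi\subseteq E\setminus\{\mathbf 0\}$ with $\Phi=-\Phi$. We put

$$\Phi^+(\omega)=\{\alpha\in\Phi\mid\langle\alpha,\omega\rangle>0\},\qquad \Phi^{\ge}(\omega)=\{\alpha\in\Phi\mid\langle\alpha,\omega\rangle\ge0\}.$$

Two vectors $a,b\in E$ are *conformal* if $\langle\alpha,a\rangle\langle\alpha,b\rangle\ge0$ for all $\alpha\in\Phi$. Consider the following axioms.

**(M-EXC[Φ])** $\forall x,y\in\mathrm{dom}\,f$, $\forall\omega\in E$ with $\langle\omega,x-y\rangle>0$, $\exists z\in\mathrm{cone}\,\Phi^+(\omega)\setminus\{\mathbf 0\}$ such that
$$f(x)+f(y)\ge f(x-z)+f(y+z).\tag{1}$$

**(LF[Φ])** $g(p)+g(p+a+b)\ge g(p+a)+g(p+b)$ for all $p\in E$ and all conformal $a,b$.

Let $\mathcal M_\Phi$ and $\mathcal L_\Phi$ be the classes of closed proper convex functions satisfying these two axioms, respectively. Their members are called *M$_\Phi$-convex* and *L$_\Phi$-convex*. Our main result, Theorem 4.1, is that conjugation is a bijection between $\mathcal M_\Phi$ and $\mathcal L_\Phi$ for every direction set $\Phi$.

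Inequalities of the form (LF[Φ]) are known for separable convex functions [16] and as the parallelogram inequality of discrete midpoint convexity (see [20]). The idea of deriving a multiple exchange property from an inequality for the conjugate appears in Murota [15] and in [9, 12]. We use it in one implication of the main proof.

Section 2 gives examples, and Section 3 treats the associated polyhedra. Section 4 proves the conjugacy theorem and shows that $z$ can always be chosen with $\langle\omega,z\rangle=\langle\omega,x-y\rangle$. It also extends the local characterizations of polyhedral functions in [17, Theorems 5.2 and 5.3]. Thus, for polyhedral functions, our axioms describe exactly the classes defined through sets of minimizers.

Section 5 determines the direction sets for which the exchange can always be made without increasing the distance between the two points. All finite root systems are among them. For irreducible root systems we then reduce the vectors $\omega$ to one or two orbits of fundamental weights.

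Section 6 recovers the theorems of [17, 18]. It improves the step length $\{x(u)-y(u)\}/2k$ of [17, Theorem 4.10], where $k=|\mathrm{supp}^-(x-y)|$, to the optimal value $\{x(u)-y(u)\}/k$. It ends with two counterexamples to exchange along a single direction.

All our results concern real variables. Integrality, the main subject of [7, 11], is not considered.

## 2. EXAMPLES OF M$_\Phi$/L$_\Phi$-CONVEX FUNCTIONS

We use two direction sets in $\mathbf R^V$ repeatedly:

$$\Phi_A=\{\chi_u-\chi_v\mid u\ne v\},\qquad \Phi_B=\{\pm\chi_u\mid u\in V\}\cup\{\pm\chi_u\pm\chi_v\mid u\ne v\}.$$

EXAMPLE 2.1 (tension costs). Let $\psi_\alpha$ $(\alpha\in\Phi)$ be closed proper convex functions on $\mathbf R$. Then $g(p)=\sum_\alpha\psi_\alpha(\langle\alpha,p\rangle)$ is L$_\Phi$-convex if it is proper. Indeed, a convex function $\psi$ satisfies $\psi(r)+\psi(r+s+t)\ge\psi(r+s)+\psi(r+t)$ whenever $st\ge0$. Suitable choices of $\Phi$ give tension costs in directed networks, bidirected networks and networks with gains. ▮

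EXAMPLE 2.2 (quadratic functions). For a positive semidefinite $H$, the function $\frac12\langle p,Hp\rangle$ is L$_\Phi$-convex if and only if $\langle a,Hb\rangle\ge0$ for all conformal $a,b$. For $\Phi_B$ this is diagonal dominance, $H_{uu}\ge\sum_{v\ne u}|H_{uv}|$. For necessity, take $a=\chi_u$ and any $b\in\{\pm1\}^V$ with $b(u)=1$. For sufficiency, write $H$ as a nonnegative combination of the matrices $\alpha\alpha^{\top}$ $(\alpha\in\Phi_B)$. ▮

EXAMPLE 2.3 (Coxeter matroid polytopes). Let $\Phi$ be a finite root system and $B$ a polytope whose edges are parallel to roots. The function equal to $\|x\|^2$ on $B$ and to $+\infty$ elsewhere is M$_\Phi$-convex, by Theorems 4.3 and 5.1 below. ▮

## 3. M$_\Phi$-CONVEX AND L$_\Phi$-CONVEX POLYHEDRA

### 3.1. Definitions and Notation

Let $\mathcal C$ be the class of closed proper convex functions $E\to\mathbf R\cup\{+\infty\}$. We write $\delta_S$ for the indicator function of a set $S$, $\mathrm{ri}\,S$ for its relative interior, and $\Box$ for infimal convolution. We put $f[-p]=f-\langle p,\cdot\rangle$ and $\mathrm{cone}\,\emptyset=\{\mathbf 0\}$. For $X\subseteq V$ we put $x(X)=\sum_{v\in X}x(v)$ and $\chi_X=\sum_{v\in X}\chi_v$.

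A *$\Phi$-cone* is a cone generated by a subset of $\Phi$. A nonempty polyhedron is *L$_\Phi$-convex* if it can be written as

$$\{p\mid\langle\alpha,p\rangle\le\gamma(\alpha)\ (\alpha\in\Phi)\}\qquad\text{with }\gamma:\Phi\to\mathbf R\cup\{+\infty\}.$$

It is *M$_\Phi$-convex* if its tangent cone at each of its points is a $\Phi$-cone.

Faces of $\Phi$-cones are $\Phi$-cones, so nonempty faces of M$_\Phi$-convex polyhedra are M$_\Phi$-convex. A polytope whose edges are parallel to members of $\Phi$ is M$_\Phi$-convex. Indeed, its tangent cone at a point of the relative interior of a face $F$ is generated by the edge directions at a vertex of $F$, together with the negatives of those that lie in $F$.

### 3.2. Review of Results on Convex Functions

The following facts hold for $f\in\mathcal C$.

**(C1)** We have $f^\bullet\in\mathcal C$ and $f^{\bullet\bullet}=f$. The conditions $p\in\partial f(x)$, $x\in\partial f^\bullet(p)$ and $x\in\arg\min f[-p]$ are equivalent [19, Theorems 12.2, 23.5].

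**(C2)** If $h$ is finite and convex, then $(f+h)^\bullet=f^\bullet\Box h^\bullet$ and $\partial(f+h)=\partial f+\partial h$ [19, Theorems 16.4, 23.8].

**(C3)** Let $r\in\mathrm{ri}\,\mathrm{dom}\,f$ and $p\in\mathrm{dom}\,f$. For $0\le\lambda<1$ the point $(1-\lambda)r+\lambda p$ lies in $\mathrm{ri}\,\mathrm{dom}\,f$, and $f$ has a subgradient there. The value of $f$ at this point tends to $f(p)$ as $\lambda\uparrow1$ [19, Theorems 6.1, 7.5, 23.4].

**(C4)** For $\varepsilon>0$, the Moreau envelope
$$f^\varepsilon=f\Box\frac{\|\cdot\|^2}{2\varepsilon}=\Big(f^\bullet+\frac\varepsilon2\|\cdot\|^2\Big)^\bullet$$
is finite, convex and continuously differentiable [13]. By the second expression it increases pointwise to $f$ as $\varepsilon\downarrow0$.

**(C5)** If $f$ is polyhedral, so is $f^\bullet$. In this case, for $x\in\mathrm{dom}\,f$, the set $\partial f(x)$ is a nonempty polyhedron and $f'(x;\cdot)=(\delta_{\partial f(x)})^\bullet$ [19, Theorems 19.2, 23.10].

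We add two elementary observations. If $p\in\partial f(x)$ and $q\in\partial f(y)$, then

$$f(x-z)+f(y+z)\ge f(x)+f(y)-\langle p-q,z\rangle\qquad(z\in E).\tag{2}$$

For a finite function $g$, put $\Delta_ag(p)=g(p+a)-g(p)$. The inequality in (LF[Φ]) then reads $\Delta_a\Delta_bg\ge0$. Since $\Delta_{a+a'}g(p)=\Delta_ag(p)+\Delta_{a'}g(p+a)$, we have

$$\Delta_{a_i}\Delta_{b_j}g\ge0\ \text{ on }E\ \ (\forall i,j)\quad\Longrightarrow\quad\Delta_{\sum a_i}\Delta_{\sum b_j}g\ge0\ \text{ on }E.\tag{3}$$

### 3.3. Characterization of L$_\Phi$-convex Polyhedra

LEMMA 3.1. *For a nonempty closed convex set $D\subseteq E$, the following are equivalent:*

(i) *$D$ is an L$_\Phi$-convex polyhedron;*

(ii) *$\delta_D\in\mathcal L_\Phi$;*

(iii) *the normal cone of $D$ at each of its points is a $\Phi$-cone.*

*Proof.* (i) ⇒ (ii): If $a,b$ are conformal, then $\langle\alpha,p+a\rangle$ and $\langle\alpha,p+b\rangle$ lie between $\langle\alpha,p\rangle$ and $\langle\alpha,p+a+b\rangle$ for each $\alpha\in\Phi$.

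(ii) ⇒ (iii): For $d\in E$ define the *cell*
$$C(d)=\{a\mid\langle\alpha,a\rangle\ge0\ (\alpha\in\Phi^\ge(d))\}.$$
There are finitely many cells. We have $d\in\mathrm{ri}\,C(d)$, and the span of $C(d)$ is the intersection of the hyperplanes $\alpha^\perp$ $(\alpha\in\Phi)$ that contain $d$. If $a\in C(d)$, then $\eta a$ and $d-\eta a$ are conformal for small $\eta>0$.

Fix $p\in D$ and let $K=\{t(q-p)\mid t\ge0,\ q\in D\}$. By (ii) and the last observation, $d\in K$ implies $C(d)\subseteq K$. So the convex cone $K$ is a finite union of cells, and is therefore polyhedral.

If $F$ is a face of $K$ and $d\in F$, then $C(d)\subseteq F$ because $d\in\mathrm{ri}\,C(d)$. Hence $F$ is a finite union of cells, one of which has the same span as $F$. Thus the spans of $K$ and of its facets are intersections of hyperplanes $\alpha^\perp$. Since $\Phi=-\Phi$, the cone $K$ is defined by inequalities $\langle\alpha,\cdot\rangle\le0$ with $\alpha\in\Phi$. Its polar, the normal cone at $p$, is a $\Phi$-cone by Farkas' lemma.

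(iii) ⇒ (i): Put $\gamma(\alpha)=\sup_{p\in D}\langle\alpha,p\rangle$. Let $r\notin D$, and let $p$ be the point of $D$ nearest to $r$. Then $r-p$ is a nonnegative combination of members of $\Phi$ that are normal to $D$ at $p$. One of them, say $\alpha$, satisfies $\langle\alpha,r-p\rangle>0$, that is, $\langle\alpha,r\rangle>\gamma(\alpha)$. ▮

## 4. CONJUGACY AND CHARACTERIZATIONS

Throughout this section $\Phi$ is an arbitrary direction set.

THEOREM 4.1. *The transformation $f\mapsto f^\bullet$ maps $\mathcal M_\Phi$ bijectively onto $\mathcal L_\Phi$, with inverse $g\mapsto g^\bullet$.*

The proof passes through a stronger exchange axiom and a condition on subgradients.

**(M-EXC$_{\rm s}$[Φ])** $\forall x,y\in\mathrm{dom}\,f$, $\forall\omega\in E$ with $\langle\omega,x-y\rangle>0$, $\exists z\in\mathrm{cone}\,\Phi^+(\omega)$ satisfying (1) and $\langle\omega,z\rangle=\langle\omega,x-y\rangle$.

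**(SG[Φ])** If $p\in\partial f(x)$ and $q\in\partial f(y)$, then $x-y\in\mathrm{cone}\,\Phi^\ge(p-q)$.

THEOREM 4.2. *For $f\in\mathcal C$, the following are equivalent:*

(i) *$f$ satisfies* (M-EXC[Φ]);

(ii) *$f$ satisfies* (SG[Φ]);

(iii) *$f^\bullet$ satisfies* (LF[Φ]);

(iv) *$f$ satisfies* (M-EXC$_{\rm s}$[Φ]).

The polyhedral members of the two classes can be recognized locally.

THEOREM 4.3. *For a polyhedral $f\in\mathcal C$, the following are equivalent:*

(i) *$f\in\mathcal M_\Phi$;*

(ii) *$f'(x;\cdot)\in\mathcal M_\Phi$ for all $x\in\mathrm{dom}\,f$;*

(iii) *$\partial f(x)$ is L$_\Phi$-convex for all $x\in\mathrm{dom}\,f$;*

(iv) *every nonempty set $\arg\min f[-p]$ is M$_\Phi$-convex.*

THEOREM 4.4. *For a polyhedral $g\in\mathcal C$, the following are equivalent:*

(i) *$g\in\mathcal L_\Phi$;*

(ii) *$g'(p;\cdot)\in\mathcal L_\Phi$ for all $p\in\mathrm{dom}\,g$;*

(iii) *$\partial g(p)$ is M$_\Phi$-convex for all $p\in\mathrm{dom}\,g$;*

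(iv) *every nonempty set $\arg\min g[-x]$ is L$_\Phi$-convex.*

In the last two theorems, (iii) ⇔ (iv) is the familiar duality of polyhedral subdivisions (cf. [2, 7, 11]). What is added here is the equivalence with the axioms.

Theorem 4.1 follows from Theorem 4.2 and (C1). We prove the other three theorems in order.

*Proof of Theorem 4.2.* Put $g=f^\bullet$. The implication (iv) ⇒ (i) is clear.

[(i) ⇒ (ii)] Let $p\in\partial f(x)$, $q\in\partial f(y)$ and $d=p-q$. Suppose that $x-y\notin\mathrm{cone}\,\Phi^\ge(d)$. By Farkas' lemma there is $\omega$ with $\langle\omega,x-y\rangle>0$ and $\langle\omega,\alpha\rangle\le0$ for all $\alpha\in\Phi^\ge(d)$. Every $\alpha\in\Phi^+(\omega)$ then has $\langle d,\alpha\rangle<0$. Hence $\langle d,z\rangle<0$ for every nonzero $z\in\mathrm{cone}\,\Phi^+(\omega)$. By (2), no such $z$ satisfies (1), contrary to (i).

[(ii) ⇒ (iii)] Let $a,b$ be conformal. We may assume $a\ne\mathbf 0$ and $p,\,p+a+b\in\mathrm{dom}\,g$. It is not yet known that $p+a$ and $p+b$ lie in $\mathrm{dom}\,g$, so we regularize $g$ in the direction $a$. For $\varepsilon>0$ put

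$$h_\varepsilon=\Big(f+\frac\varepsilon2\langle a,\cdot\rangle^2\Big)^\bullet .$$

These functions increase pointwise to $g$ as $\varepsilon\downarrow0$. By (C2),
$$h_\varepsilon(q)=\inf_{s\in\mathbf R}\Big\{g(q-sa)+\frac{s^2}{2\varepsilon}\Big\}.$$
Hence $\mathrm{dom}\,h_\varepsilon=\mathrm{dom}\,g+\mathbf Ra$, and this set contains $p$, $p+a$, $p+b$ and $p+a+b$.

*Claim.* If $\lambda\ge0$, $x\in\partial h_\varepsilon(q+\lambda b)$ and $y\in\partial h_\varepsilon(q)$, then $\langle a,x-y\rangle\ge0$.

By (C1) and (C2),
$$q+\lambda b-\varepsilon\langle a,x\rangle a\in\partial f(x),\qquad q-\varepsilon\langle a,y\rangle a\in\partial f(y).$$
Suppose $\langle a,x-y\rangle<0$. The difference of these two subgradients is then $d=\lambda b+\kappa a$ with $\kappa>0$. If $\alpha\in\Phi$ and $\langle\alpha,a\rangle<0$, conformality gives $\langle\alpha,b\rangle\le0$, so $\langle\alpha,d\rangle<0$. Thus $\langle a,\cdot\rangle$ is nonnegative on $\Phi^\ge(d)$. Now (ii) gives $\langle a,x-y\rangle\ge0$, a contradiction. This proves the claim.

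Take $r\in\mathrm{ri}\,\mathrm{dom}\,h_\varepsilon$ and $0<\lambda<1$, and put $q=(1-\lambda)r+\lambda p$. By (C3), $h_\varepsilon$ has subgradients everywhere on the lines $q+\mathbf Ra$ and $q+\lambda b+\mathbf Ra$. Consider the finite convex functions
$$\varphi(s)=h_\varepsilon(q+\lambda b+sa),\qquad\psi(s)=h_\varepsilon(q+sa).$$
By the claim, $\varphi'(s)\ge\psi'(s)$ wherever both derivatives exist. Integration over $[0,\lambda]$ gives

$$h_\varepsilon(q+\lambda(a+b))+h_\varepsilon(q)\ge h_\varepsilon(q+\lambda a)+h_\varepsilon(q+\lambda b).$$

Let $\lambda\uparrow1$, using (C3) at each of the four points, and then let $\varepsilon\downarrow0$. This yields (LF[Φ]).

[(iii) ⇒ (iv)] Let $x,y\in\mathrm{dom}\,f$ and $T=\langle\omega,x-y\rangle>0$. Suppose that $p,q\in\mathrm{dom}\,g$ and $m\in\mathbf R$ are such that $m\omega$ and $p-q-m\omega$ are conformal. Then (iii) and the definition of $g$ give

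$$\begin{aligned}g(p)+g(q)&\ge g(p-m\omega)+g(q+m\omega)\\&\ge\langle p,x\rangle+\langle q,y\rangle-mT-f(x)-f(y).\end{aligned}\tag{4}$$

If $\Phi^+(\omega)$ were empty, then $\omega$ would be orthogonal to $\Phi$ and (4) would hold for all $m$. This is impossible as $m\to-\infty$. Hence

$$Z=\{z\in\mathrm{cone}\,\Phi^+(\omega)\mid\langle\omega,z\rangle=T\}=\mathrm{conv}\Big\{\frac{T\alpha}{\langle\alpha,\omega\rangle}\ \Big|\ \alpha\in\Phi^+(\omega)\Big\}\tag{5}$$

is a nonempty polytope. As $Z$ is compact and convex, the function
$$H(x',y')=\min_{z\in Z}\{f(x'-z)+f(y'+z)\}$$
is closed, proper and convex on $E\times E$. Its conjugate is

$$H^\bullet(p,q)=g(p)+g(q)+T\,m(p-q),\qquad m(d)=\max_{\alpha\in\Phi^+(\omega)}\frac{\langle\alpha,d\rangle}{\langle\alpha,\omega\rangle}.$$

We must show that $H(x,y)\le f(x)+f(y)$. Since $H=H^{\bullet\bullet}$, it suffices to prove

$$\langle p,x\rangle+\langle q,y\rangle-g(p)-g(q)-mT\le f(x)+f(y)\tag{6}$$

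for $p,q\in\mathrm{dom}\,g$ and $m=m(p-q)$.

If $m\ge0$, then (6) follows from the definition of $g$. If $m<0$, each $\alpha\in\Phi^+(\omega)$ satisfies $\langle\alpha,m\omega\rangle<0$ and $\langle\alpha,p-q-m\omega\rangle\le0$. Every other member of $\Phi$ is either the negative of such an $\alpha$ or orthogonal to $\omega$. So $m\omega$ and $p-q-m\omega$ are conformal, and (6) follows from (4). ▮

*Proof of Theorem 4.3.* Put $g=f^\bullet$. The equivalence (ii) ⇔ (iii) follows from (C5), Theorem 4.1 and Lemma 3.1.

[(i) ⇒ (iii)] By Theorem 4.1, $g[-x]$ satisfies (LF[Φ]). Hence so does the indicator function of its set of minimizers, which is $\partial f(x)$. Apply Lemma 3.1.

[(iii) ⇒ (iv)] Let $x\in\arg\min f[-p]$. Since $f$ is polyhedral, the tangent cone of this set at $x$ is $\{z\mid f'(x;z)=\langle p,z\rangle\}$. By (C5) this is the normal cone of $\partial f(x)$ at $p$, which is a $\Phi$-cone by Lemma 3.1.

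[(iv) ⇒ (i)] We verify (SG[Φ]). Let $p\in\partial f(x)$, $q\in\partial f(y)$ and $d=p-q$. Choose $0=t_0<\dots<t_l=1$ so that, with $p_i=q+t_id$, the function $g$ is affine on each segment $[p_{i-1},p_i]$. The sets $B_i=\partial g(p_i)$ are M$_\Phi$-convex by (iv).

For $1\le i\le l$, let $x_i$ be a subgradient of $g$ at the midpoint of the $i$th segment. Then $x_i\in B_{i-1}\cap B_i$. By the monotonicity of $\partial g$, the point $x_i$ minimizes $\langle d,\cdot\rangle$ over $B_i$ and maximizes it over $B_{i-1}$.

The tangent cone of $B_i$ at $x_i$ is therefore generated by members of $\Phi^\ge(d)$. It contains $x_{i+1}-x_i$, where $x_{l+1}=x$. Likewise, the tangent cone of $B_0$ at $x_1$ is generated by members of $-\Phi^\ge(d)$, and it contains $y-x_1$. Thus
$$x-y=(x_1-y)+\sum_{i=1}^l(x_{i+1}-x_i)\in\mathrm{cone}\,\Phi^\ge(d).\qquad▮$$

*Proof of Theorem 4.4.* The equivalence of (i), (iii) and (iv) follows from Theorems 4.1 and 4.3 applied to $g^\bullet$.

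Let $B$ be a nonempty polyhedron. The nonempty sets $\arg\min\delta_B[-p]$ are its faces, and faces inherit M$_\Phi$-convexity. So Theorem 4.3 shows that $\delta_B\in\mathcal M_\Phi$ if and only if $B$ is M$_\Phi$-convex. Taking $B=\partial g(p)$, we obtain (ii) ⇔ (iii) from (C5) and Theorem 4.1. ▮

## 5. ROOT SYSTEMS

The axiom (M-EXC) has two further features: a small exchange brings $x$ and $y$ closer together, and only the vectors $\omega=\chi_u$ are tested. Both have counterparts for root systems.

A *root system* is a direction set that spans $E$, satisfies $\Phi\cap\mathbf R\alpha=\{\pm\alpha\}$, and is invariant under the reflections
$$s_\alpha(\beta)=\beta-\frac{2\langle\alpha,\beta\rangle}{\|\alpha\|^2}\,\alpha\qquad(\alpha\in\Phi).$$
No crystallographic condition is imposed. The formula for $s_\alpha(\beta)$ shows that every root system satisfies condition (i) of the next theorem.

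THEOREM 5.1. *For a direction set $\Phi$, the following are equivalent.*

(i) *If $\alpha,\beta\in\Phi$ are linearly independent and $\langle\alpha,\beta\rangle<0$, then $s\alpha+t\beta\in\Phi$ for some $s,t>0$.*

(ii) *$f+\tau\|\cdot\|^2\in\mathcal M_\Phi$ for all $f\in\mathcal M_\Phi$ and $\tau\ge0$.*

(iii) *For every $f\in\mathcal M_\Phi$, the vector $z$ in* (M-EXC$_{\rm s}$[Φ]) *can always be chosen with $\|(x-z)-(y+z)\|\le\|x-y\|$.*

By Theorem 4.1, condition (ii) also says that $\mathcal L_\Phi$ is closed under taking Moreau envelopes.

Now let $\Phi$ be an irreducible root system with reflection group $W$ and simple roots $\alpha_1,\dots,\alpha_n$. Let $\omega_1,\dots,\omega_n$ be the dual basis. We use three standard facts (see [10] for background).

- The closed chambers $w\,\mathrm{cone}\{\omega_1,\dots,\omega_n\}$ $(w\in W)$ cover $E$.
- The Coxeter diagram, which joins distinct $i,j$ when $\langle\alpha_i,\alpha_j\rangle\ne0$, is a tree.
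- We have $\langle\omega_i,\omega_j\rangle>0$ for all $i,j$. Indeed, this Gram matrix is the inverse of an irreducible positive definite matrix with nonpositive off-diagonal entries.

Let $I$ be a nonempty set of nodes that omits at most one leaf of the diagram, and put $\Omega=\bigcup_{i\in I}W\omega_i$. One orbit is enough in types A, B, C, F, G, H and $I_2(m)$, and two are enough in types D and E.

**(M-EXC[Φ, Ω])** $\forall x,y\in\mathrm{dom}\,f$, $\forall\omega\in\Omega$ with $\langle\omega,x-y\rangle>0$, $\exists z\in\mathrm{cone}\,\Phi^+(\omega)$ satisfying (1) and $\langle z,x-y\rangle>0$.

THEOREM 5.2. *Let $\Phi$ be an irreducible root system, with $\Omega$ as above. A function $f\in\mathcal C$ belongs to $\mathcal M_\Phi$ if and only if it satisfies* (M-EXC[Φ, Ω]).

*Proof of Theorem 5.1.* [(i) ⇒ (ii)] Let $p\in\partial f(x)$, $q\in\partial f(y)$ and $d=p-q$. By (SG[Φ]) we can write $x-y=\sum\lambda_\alpha\alpha$, where $\alpha$ ranges over $\Phi^\ge(d)$ and $\lambda_\alpha\ge0$. Choose a representation minimizing $\sum\lambda_\alpha\|\alpha\|$.

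Suppose that two vectors $\alpha,\beta$ in its support have a negative inner product. If they are parallel, we can cancel a part of each. Otherwise (i) gives $\gamma=s\alpha+t\beta\in\Phi^\ge(d)$ with $\|\gamma\|<s\|\alpha\|+t\|\beta\|$, and we can replace a small multiple of $s\alpha+t\beta$ by the same multiple of $\gamma$. Both operations contradict minimality.

Consequently every $\alpha$ in the support satisfies $\langle\alpha,x-y\rangle>0$, and so belongs to $\Phi^\ge(d+2\tau(x-y))$. By (C2), this is (SG[Φ]) for $f+\tau\|\cdot\|^2$.

[(ii) ⇒ (i)] Suppose that $\alpha,\beta$ violate (i). Let $P$ be their span, $\pi$ the orthogonal projection onto $P$, and $R$ a rotation of $P$ by a right angle. The plane $P$ is M$_\Phi$-convex, so (ii) and Theorem 4.1 give
$$\tfrac12\|\pi(\cdot)\|^2=(\delta_P+\tfrac12\|\cdot\|^2)^\bullet\in\mathcal L_\Phi.$$
By Example 2.2, $\langle\pi a,\pi b\rangle\ge0$ for all conformal $a,b$.

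Every $\gamma=s\alpha+t\beta\in\Phi\cap P$ has $st\le0$. Hence
$$\langle\gamma,R\alpha\rangle\langle\gamma,R\beta\rangle=-st\,\langle\beta,R\alpha\rangle^2\ge0.$$
Choose $\nu\in P^\perp$ orthogonal to no member of $\Phi\setminus P$. For large $L$, the vectors $a=R\alpha+L\nu$ and $b=R\beta+L\nu$ are conformal. But $\langle\pi a,\pi b\rangle=\langle\alpha,\beta\rangle<0$, a contradiction.

[(ii) ⇔ (iii)] Given $f,x,y,\omega$, define $Z$ by (5), and put

$$\begin{aligned}F(z)&=f(x-z)+f(y+z)-f(x)-f(y),\\ Q(z)&=\|x-z\|^2+\|y+z\|^2-\|x\|^2-\|y\|^2=\tfrac12\big(\|x-y-2z\|^2-\|x-y\|^2\big).\end{aligned}$$

Condition (iii) asks for $z\in Z$ with $F(z)\le0$ and $Q(z)\le0$, so it implies (ii).

Conversely, assume (ii) and suppose that no such $z$ exists. The set
$$\{(s,t)\mid F(z)\le s,\ Q(z)\le t\text{ for some }z\in Z\}$$
is nonempty, closed and convex, and it misses the origin. Separation gives $\lambda,\mu\ge0$ such that $\lambda F+\mu Q$ has a positive lower bound on $Z\cap\mathrm{dom}\,F$. Since $F$ is bounded below on $Z$, we may increase $\lambda$ slightly and assume $\lambda>0$. Then $f+(\mu/\lambda)\|\cdot\|^2$ violates (M-EXC$_{\rm s}$[Φ]), contrary to (ii) and Theorem 4.2. ▮

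*Proof of Theorem 5.2.* If $f\in\mathcal M_\Phi$, the vector $z$ of Theorem 5.1 (iii) satisfies $\langle z,x-y\rangle\ge\|z\|^2>0$.

Conversely, assume (M-EXC[Φ, Ω]). Fix $\varepsilon>0$ and let $h=(f^\bullet)^\varepsilon$. By (C4) it suffices to prove (LF[Φ]) for $h$. We first show that

$$\langle\omega,\nabla h(q+b)-\nabla h(q)\rangle\ge0\qquad(q\in E,\ \omega\in\Omega,\ b\text{ conformal with }\omega).\tag{7}$$

Put $x=\nabla h(q)$ and $y=\nabla h(q+b)$. Then $q-\varepsilon x\in\partial f(x)$ and $q+b-\varepsilon y\in\partial f(y)$. If $\langle\omega,x-y\rangle>0$, the axiom provides a vector $z$, and (1) and (2) give
$$\langle b,z\rangle\le-\varepsilon\langle x-y,z\rangle<0.$$
However, $\langle b,\cdot\rangle$ is nonnegative on $\Phi^+(\omega)$ by conformality. This contradiction proves (7).

Next we show that, for all nodes $i,j$, possibly equal,

$$\Delta_{s\,w\omega_i}\Delta_{t\,w\omega_j}h\ge0\qquad(w\in W,\ s,t\ge0).\tag{8}$$

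If $n\ge2$, the path between $i$ and $j$ extends to a path joining two distinct leaves. One of these leaves, say $e$, is in $I$. As (8) is symmetric, we may assume that $i$ lies on the path from $e$ to $j$. If $n=1$, put $e=i$.

We claim that $\omega_i$ is a nonnegative combination of members of $W\omega_e$ that are conformal with $\omega_j$. This is clear if $e=i$. Otherwise let $J$ be the component of $e$ in the diagram with $i$ deleted, and let $W_J$ be generated by the reflections $s_{\alpha_k}$ $(k\in J)$. Since $i,j\notin J$, this group fixes $\omega_i$ and $\omega_j$. So each $w'\omega_e$ $(w'\in W_J)$ is conformal with $\omega_j$.

Let $\bar\omega$ be the average of these vectors over $W_J$. For $k\in J$ it is fixed by $s_{\alpha_k}$, hence orthogonal to $\alpha_k$. For $k\notin J\cup\{i\}$ it is again orthogonal to $\alpha_k$, because $W_J$ fixes $\alpha_k$ and $\langle\alpha_k,\omega_e\rangle=0$. Thus $\bar\omega=c\,\omega_i$, where $c\|\omega_i\|^2=\langle\omega_e,\omega_i\rangle>0$. This proves the claim.

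Both $\Omega$ and conformality are $W$-invariant. The claim therefore shows that the inequality in (7) holds with $\omega=w\omega_i$ and $b=t\,w\omega_j$. Integration in the direction $w\omega_i$ gives (8).

Finally, let $a,b$ be conformal. Any root that is nonnegative on $a+b$ is nonnegative on both $a$ and $b$. Hence a closed chamber containing $a+b$ contains $a$ and $b$. Now (8) and (3) give $\Delta_a\Delta_bh\ge0$. ▮

## 6. RELATIONSHIP WITH M/L-CONVEX FUNCTIONS

### 6.1. Type A and the Optimal Step Length

Let $E=\mathbf R^V$. We consider the following strengthening of (M-EXC).

**(M-EXC$_*$)** $\forall x,y\in\mathrm{dom}\,f$, $\forall u\in\mathrm{supp}^+(x-y)$, there are numbers $t_v\in[0,\,y(v)-x(v)]$ $(v\in\mathrm{supp}^-(x-y))$ with $\sum_vt_v=x(u)-y(u)$ such that, for each $v$,
$$f(x)+f(y)\ge f(x-t_v(\chi_u-\chi_v))+f(y+t_v(\chi_u-\chi_v)).$$

THEOREM 6.1. *Let $f,g\in\mathcal C$.*

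(i) *$f\in\mathcal M_{\Phi_A}$ ⇔ $f$ satisfies* (M-EXC) *⇔ $f$ satisfies* (M-EXC$_*$).

(ii) *$g\in\mathcal L_{\Phi_A}$ ⇔ $g$ satisfies* (LF1) *and* (LF2).

Thus the conjugacy theorems of [17, 18] are the case $\Phi=\Phi_A$ of Theorem 4.1.

COROLLARY 6.2. *For a closed proper M-convex function,* (M-EXC) *holds with $t_0=\{x(u)-y(u)\}/k$, where $k=|\mathrm{supp}^-(x-y)|$. For every $k$, this is best possible even among polyhedral functions.*

*Proof of Theorem 6.1.* (i): By convexity, (M-EXC$_*$) implies (M-EXC).

Each of the conditions forces $x(V)$ to be constant on $\mathrm{dom}\,f$. For $\mathcal M_{\Phi_A}$, take $\omega=\mathbf 1$, for which $\Phi_A^+(\omega)$ is empty. For (M-EXC) we argue as in [17, Theorem 3.2]. Suppose $x(V)>y(V)$, and choose $z$ minimizing $\|x-y-2z\|$ over the closed set defined by (1) and $z(V)=0$. The vector $x-y-2z$ has a positive entry. A small exchange between $x-z$ and $y+z$ decreases its norm, a contradiction.

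The case $|V|=1$ is now trivial. Otherwise we translate $f$ and regard it as a function on $E_0=\{x\mid x(V)=0\}$. This does not affect (M-EXC[Φ]), which depends only on the projection of $\omega$ onto $E_0$.

In $E_0$, the set $\Phi_A$ is an irreducible root system whose diagram is a path, and we may take for $\Omega$ the projections of the vectors $\chi_u$. The axiom (M-EXC) implies (M-EXC[Φ, Ω]), and hence $f\in\mathcal M_{\Phi_A}$ by Theorem 5.2.

It remains to derive (M-EXC$_*$) from $f\in\mathcal M_{\Phi_A}$. First assume that $f$ is finite and continuously differentiable on $E_0$. For $x,y\in E_0$ put $p=\nabla f(x)$, $q=\nabla f(y)$ and $d=p-q$. We claim that

$$x(X)>y(X)\qquad\text{whenever }X=\{v\mid d(v)>d(u)\}\text{ is nonempty}.\tag{9}$$

Let $a$ be a small positive multiple of the projection of $\chi_X$ onto $E_0$. Then $a\ne\mathbf 0$, and $a$ and $d-a$ are conformal. By Theorem 4.1,

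$$f^\bullet(p)+f^\bullet(q)\ge f^\bullet(p-a)+f^\bullet(q+a)>f^\bullet(p)+f^\bullet(q)-\langle a,x-y\rangle.$$

The second step is the subgradient inequality. It is strict because equality would imply $q+a\in\partial f(y)=\{q\}$. This proves (9).

Write $\alpha_v=\chi_u-\chi_v$. We draw two consequences from (9).

- (a) If $\mathrm{supp}^+(x-y)\subseteq\{u\}$, then $\langle\nabla f(x)-\nabla f(y),\alpha_v\rangle\ge0$ for all $v$. Indeed, $X$ must be empty.
- (b) If $x(u)>y(u)$, then $\langle\nabla f(x)-\nabla f(y),\alpha_v\rangle\ge0$ for some $v\in\mathrm{supp}^-(x-y)$. Indeed, $x(V\setminus X)\le y(V\setminus X)$ and $u\notin X$, so $V\setminus X$ meets $\mathrm{supp}^-(x-y)$.

Now fix $x,y$ and $u$ with $T=x(u)-y(u)>0$. For $v\in N=\mathrm{supp}^-(x-y)$ put $c_v=y(v)-x(v)$ and

$$\begin{aligned}F_v(t)&=f(x-t\alpha_v)+f(y+t\alpha_v)-f(x)-f(y)\\&=\int_0^t\langle\nabla f(y+(t-s)\alpha_v)-\nabla f(x-s\alpha_v),\alpha_v\rangle\,ds.\end{aligned}$$

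Let $\mu_v=\max\{t\in[0,c_v]\mid F_v(t)\le0\}$. By convexity $F_v\le0$ on $[0,\mu_v]$, so it suffices to show that $\sum_v\mu_v\ge T$.

Suppose not, and let $N'=\{v\in N\mid\mu_v<c_v\}$. Put $\lambda_v=c_v$ for $v\in N\setminus N'$, and choose $\lambda_v\in(\mu_v,c_v]$ for $v\in N'$, so that $\sum_v\lambda_v<T$. For $v\in N'$ we have $F_v(\lambda_v)>0$. Hence there is $s_v\in[0,\lambda_v]$ with

$$\langle\nabla f(y^v)-\nabla f(x^v),\alpha_v\rangle>0,\qquad x^v=x-s_v\alpha_v,\quad y^v=y+(\lambda_v-s_v)\alpha_v.\tag{10}$$

Put $s_v=0$ for $v\in N\setminus N'$, and define
$$x'=x-\sum_{v\in N}s_v\alpha_v,\qquad y'=y+\sum_{v\in N}(\lambda_v-s_v)\alpha_v.$$
Then $x'(u)>y'(u)$ and $\mathrm{supp}^-(x'-y')\subseteq N'$. Take the element $v\in N'$ that (b) provides for $(x',y')$. Applying (a) to the pairs $(x^v,x')$ and $(y',y^v)$, we obtain
$$\langle\nabla f(x^v),\alpha_v\rangle\ge\langle\nabla f(x'),\alpha_v\rangle\ge\langle\nabla f(y'),\alpha_v\rangle\ge\langle\nabla f(y^v),\alpha_v\rangle.$$
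This contradicts (10).

For general $f\in\mathcal M_{\Phi_A}$, take Moreau envelopes in $E_0$. On this space $\|p\|^2$ is a positive multiple of $\sum_{\alpha\in\Phi_A}\langle\alpha,p\rangle^2$. So $f^\bullet+\frac\varepsilon2\|\cdot\|^2\in\mathcal L_{\Phi_A}$, and $f^\varepsilon\in\mathcal M_{\Phi_A}$.

Let $(t_v^\varepsilon)$ be given by (M-EXC$_*$) for $f^\varepsilon$, and let $(t_v)$ be a limit point as $\varepsilon\downarrow0$. For $\varepsilon<\eta$ we have $f^\eta\le f^\varepsilon\le f$, whence
$$f^\eta(x-t_v^\varepsilon\alpha_v)+f^\eta(y+t_v^\varepsilon\alpha_v)\le f(x)+f(y).$$
Passing to the limit first in $\varepsilon$ and then in $\eta$ gives (M-EXC$_*$) for $f$.

(ii): Let $g\in\mathcal L_{\Phi_A}$. The vectors $(p-q)\vee\mathbf 0$ and $(p-q)\wedge\mathbf 0$ are conformal, which gives (LF1). Since $x(V)$ is constant on $\mathrm{dom}\,g^\bullet$, (LF2) holds too.

Conversely, assume (LF1) and (LF2). The envelope $g^\varepsilon$ inherits (LF2). It also inherits (LF1), being a partial minimum of the submodular function $(p,q)\mapsto g(q)+\|p-q\|^2/(2\varepsilon)$. For $X\subseteq Y$ and $s,t\ge0$ we thus have
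$$\Delta_{s\chi_X}\Delta_{t\chi_Y}g^\varepsilon=\Delta_{s\chi_X}\Delta_{-t\chi_{V\setminus Y}}g^\varepsilon\ge0.$$
Two conformal vectors are nonincreasing in a common ordering of $V$. Up to multiples of $\mathbf 1$, they are therefore nonnegative combinations of the characteristic vectors of one chain. By (LF2) and (3), $g^\varepsilon$ satisfies (LF[Φ]), and so does its limit $g$. ▮

*Proof of Corollary 6.2.* Take $v$ with the largest $t_v$ in (M-EXC$_*$), and use convexity.

For optimality, let $V=\{u\}\cup N$ with $u\notin N$ and $|N|=k$. Put $f(x)=\sum_{v\in N}|x(v)|$ on $E_0$ and $f=+\infty$ elsewhere. This function is separable convex on $E_0$, so it satisfies (M-EXC). For $x=k\chi_u-\chi_N$ and $y=\mathbf 0$ we have $\{x(u)-y(u)\}/k=1$. For every $v\in N$ and $t>1$, we have $F_v(t)=|1-t|+t-1>0$. ▮

### 6.2. Limits of Exchange along a Single Direction

One may ask whether the vector $z$ in (M-EXC[Φ]) can be taken along a single member of $\Phi$, at least for well-chosen $\omega$. In type B of rank at least seven, no choice of $\omega$ allows this. Unlike the discrete failure of strong exchange in [5, Example 2.5], the next theorem excludes arbitrarily short steps.

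THEOREM 6.3. *Let $|V|\ge7$ and $\omega\in\mathbf R^V\setminus\{\mathbf 0\}$. There are an M$_{\Phi_B}$-convex polytope $B$ and points $x,y\in B$ with $\langle\omega,x-y\rangle>0$ such that no $\alpha\in\Phi_B^+(\omega)$ and $t>0$ satisfy both $x-t\alpha\in B$ and $y+t\alpha\in B$.*

*Proof.* Let $m_1\ge\dots\ge m_7$ be the seven largest of the numbers $|\omega(v)|$. Signed permutations preserve $\Phi_B$, so we may arrange the positions and signs of the entries of $\omega$ freely. Coordinates not mentioned below are zero on $B$.

(Case 1: $m_4+m_5+m_6+m_7<\frac32m_1$.) Let $\omega(u)=m_1$, and let $\omega$ take the values $-m_4,\dots,-m_7$ on a four-element set $U$ not containing $u$. Put

$$\begin{aligned}Q&=\{\xi\in[0,1]^U\mid\xi(U)-2\xi(v)\le2\ (v\in U)\},\\ B&=\{\xi\in[0,\tfrac32]\times Q\mid\xi(u)\le\xi(U)\}.\end{aligned}$$

The polytope $Q$ arises from the cube by cutting off the vertices $\chi_U-\chi_v$. Each cutting hyperplane meets the cube in the simplex spanned by the neighbors of the removed vertex, and these neighbors lie in $Q$. So each edge of $Q$ is an edge of such a simplex or lies in an edge of the cube. In both cases it is parallel to a root.

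Consider an edge of $B$. If $\xi(u)=\xi(U)$ along it, then $\xi(U)\le\frac32$ and all four cutting inequalities are slack. The edge then lies in a two-dimensional face of the box $[0,\frac32]\times[0,1]^U$, and its direction is $\chi_u+\chi_v$ or $\chi_v-\chi_w$ with $v,w\in U$. Any other edge lies in an edge of $[0,\frac32]\times Q$. Thus $B$ is M$_{\Phi_B}$-convex.

Let $x=\frac32\chi_u+\chi_U$ and $y=\mathbf 0$, so that $\langle\omega,x-y\rangle>0$. If $\alpha\in\Phi_B^+(\omega)$ and $y+t\alpha\in B$, then $\alpha=\chi_u+\chi_v$ for some $v\in U$. But then $\xi=x-t\alpha$ has $\xi(U)-2\xi(v)=2+t$, so $\xi\notin B$.

(Case 2: $m_4+m_5+m_6+m_7\ge\frac32m_1$.) Here $m_4+m_5+m_6\ge\frac98m_1>m_1$. We use the classical example of a matroid that is not base orderable [4]. Let $B$ be the spanning tree polytope of the complete graph on $\{1,2,3,4\}$. Being a matroid polytope, it has edges parallel to members of $\Phi_A\subseteq\Phi_B$. Let $x$ and $y$ be the characteristic vectors of $\{12,23,34\}$ and $\{13,14,24\}$. Arrange that

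$$\omega(14)=m_1,\quad\omega(12)=m_2,\quad\omega(34)=m_3,\quad\omega(23)=-m_4,\quad\omega(13)=-m_5,\quad\omega(24)=-m_6.$$

Then $\langle\omega,x-y\rangle=(m_3-m_4)+(m_2+m_5+m_6-m_1)>0$.

Suppose that $x-t\alpha,\ y+t\alpha\in B$. Since $B$ is a 0-1 polytope with constant coordinate sum, $\alpha=\chi_e-\chi_{e'}$ with $e$ in the first tree and $e'$ in the second, and both $x-\alpha$ and $y+\alpha$ are spanning trees. Each of the pairs $(e,e')=(12,13)$, $(12,24)$, $(34,13)$, $(34,24)$ creates a triangle. Hence $e=23$ or $e'=14$, and in both cases $\langle\omega,\alpha\rangle\le0$. ▮

A similar limit appears when (LF2) is dropped. Chen and Li [6] call a convex function *S-convex* if it satisfies (M-EXC) with $\chi_u-\chi_v$ replaced by either $\chi_u$ or $\chi_u-\beta\chi_v$ for some $\beta>0$. They proved that a closed proper S-convex function has a submodular conjugate. They also proved the converse for strictly convex, continuously differentiable functions with open domain. Galichon, Hsieh and Sylvestre [9, Section 2.3.5] record the converse without these assumptions as an open problem. It is false.

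THEOREM 6.4. *There is a closed proper convex submodular function $g$ on $\mathbf R^4$ whose conjugate is not S-convex.*

*Proof.* For $p_1>0$ put

$$g_0(p)=\frac12\sum_{i=1}^3(p_i-p_{i+1})^2-\frac16(p_1-p_4)^2+\frac{17p_4^2}{p_1}.$$

Let $g=g_0$ on the box $D=\{p\mid2\le p_1\le14,\ p_4\ge2\}$, and $g=+\infty$ elsewhere. The quadratic part of $g_0$ is positive semidefinite by the Cauchy–Schwarz inequality, and $p_4^2/p_1$ is convex. Hence $g\in\mathcal C$.

All mixed second derivatives of $g_0$ equal $0$ or $-1$, except that on $D$
$$\frac{\partial^2g_0}{\partial p_1\partial p_4}=\frac13-\frac{34p_4}{p_1^2}\le\frac13-\frac{68}{196}<0.$$
So $g$ is submodular.

Consider the following points of $D$:
$$p=(3,2,0,6),\qquad p'=(12,14,15,24),\qquad q=2\cdot\mathbf 1,\qquad q'=14\cdot\mathbf 1.$$
Direct computation gives
$$x:=\nabla g_0(p)=\nabla g_0(p')=(-66,1,-8,73),\qquad y:=\nabla g_0(q)=\nabla g_0(q')=(-17,0,0,34).$$
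For $f=g^\bullet$ we therefore have $p,p'\in\partial f(x)$ and $q,q'\in\partial f(y)$. Moreover $x-y=(-49,1,-8,39)$, so $2\in\mathrm{supp}^+(x-y)$ and $\mathrm{supp}^-(x-y)=\{1,3\}$.

For every $\beta>0$,
$$\langle p-q,\chi_2-\beta\chi_1\rangle=-\beta,\qquad\langle p'-q',\chi_2-\beta\chi_3\rangle=-\beta,\qquad\langle p-q',\chi_2\rangle=-12.$$
By (2), inequality (1) fails for every positive multiple $z$ of each of these directions. Thus S-convexity fails at $x$, $y$ and $u=2$. ▮
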